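# Every locally Lipschitz minimization problem is a DC problem with 2n+1 additional variables

Claude

*Autonomous unpublished manuscript*

**Abstract**
It is proved that every locally Lipschitz function $f$ on $\mathbb R^n$ is the minimum, over $2n+1$ additional variables, of a difference of convex (DC) function whose critical points correspond one to one to the Clarke stationary points of $f$. Local and global minimizers correspond as well. The second DC component is smooth, and the whole Clarke subdifferential of $f$ is recovered from the convex subdifferential of the first component. If $f$ is globally Lipschitz, then the second component is quadratic and approximate critical points give approximate Goldstein stationary points of $f$. The number $2n+1$ is optimal: for every $n$, some Lipschitz function is not the attained minimum of any DC function over $2n$ additional variables. The construction combines augmented subgradients with a self-similar change of variables. The results concern representation, and no bound on the cost of evaluating the DC components is claimed.

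**Keywords** Nonsmooth optimization · DC optimization · Clarke stationarity · Augmented subgradients · Marginal functions

**Mathematics Subject Classification** 90C26 · 49J52 · 26B25

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and consider the problem

$$\begin{cases}\text{minimize}& f(x)\\ \text{subject to}& x\in\mathbb R^n.\end{cases}\tag{1}$$

When $f$ is given as a difference of two convex functions, it can be treated with tools of convex analysis. Examples are the DC algorithm [2] and the augmented subgradient method of Bagirov, Hoseini Monjezi and Taheri [5].

Two limitations accompany this approach. The first is its scope, since many Lipschitz functions are not DC. The second is the meaning of its output. The methods just mentioned find critical points, and these need not be Clarke stationary. For instance, the origin is critical for $f(x)=(x+|x|)-|x|$. Both issues arise in [5], which points to the breadth of DC modelling and suggests adding the escape procedure of [12] to reach Clarke stationarity.

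Earlier results on the scope of DC optimization fall into three groups. The first group studies which functions are DC in their original variables [1, 10, 20]. Such functions are directionally differentiable everywhere, so they form a proper subclass of the locally Lipschitz functions.

The second group replaces the objective by DC approximations, as in [19]. This reaches further, but it does not give one DC problem equivalent to (1).

The third group uses constraints. The squared distance to any nonempty closed set is DC, so every continuous problem can be written with a DC constraint [18]. However, the gradient of this constraint function vanishes on the feasible set, and every feasible point satisfies the Fritz John conditions. Exact penalty theorems for removing DC constraints rely on error bounds [3].

In this paper we show that, as far as representation is concerned, additional variables remove both limitations. For every locally Lipschitz $f$ we construct a convex function $f_1$ and a smooth convex function $f_2$ on $\mathbb R^n\times\mathbb R^{2n+1}$, and a continuous map $e$, such that $F=f_1-f_2$ satisfies

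$$f(x)=\min_y F(x,y)=F(x,e(x)),\tag{2}$$

$$(\xi,0)\in\partial f_1(x,y)-\nabla f_2(x,y)\iff y=e(x)\ \text{ and }\ \xi\in\partial f(x).\tag{3}$$

Here $\partial f$ is the Clarke subdifferential. Thus the unconstrained minimization of $F$ has no spurious critical points and loses no stationary point of (1). No regularity, semismoothness or definability of $f$ is assumed. If $f$ is globally Lipschitz, then $f_2$ is a multiple of $\|y\|^2$, so $F$ is weakly convex. We also prove that $2n$ additional variables do not suffice in general, even for the first equality in (2).

The construction draws on several known ideas. Its convex model follows that of [5], with linearization errors replaced by a locality measure as in [13]. Its change of variables is related to Whitney's function that is nonconstant on an arc of critical points [21] and to Assouad's embeddings [4]. The lower bound uses Minty's parametrization [16] and a borderline Sard argument of the type given by Bates [6]. Preservation of local minima and stationary points under lifts has been studied for smooth parametrizations in [15]. To the best of our knowledge, the representation (2)–(3) and the optimal number of variables are new.

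Our constants depend on $n$, and evaluating $F$ involves an integral of $f$ and a maximization over its subgradients. The representation therefore does not conflict with oracle lower bounds for Lipschitz functions such as [14].

Section 2 collects notation and the cited results. The function $F$ is constructed and studied in Sect. 3. The lower bound is proved in Sect. 4, and Sect. 5 concludes the paper.

## 2 Preliminaries

We write $u^Tv$ for the inner product and $\|\cdot\|$ for the Euclidean norm and the associated operator norms. The letter $C$ denotes positive constants that depend only on $n$ and may change from line to line.

The Clarke subdifferential $\partial f$ of a locally Lipschitz function has nonempty compact convex values and a closed graph. It contains $\nabla f$ wherever the gradient exists, and it is the usual subdifferential when $f$ is convex [8]. For $\eta\ge0$ the Goldstein subdifferential [9] is

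$$\partial^G_\eta f(x)=\operatorname{conv}\bigcup_{\|w-x\|\le\eta}\partial f(w).$$

The $\varepsilon$-subdifferential of a convex function is denoted by $\partial_\varepsilon$.

Let $F=f_1-f_2$, where $f_1$ is proper and convex and $f_2$ is finite and convex. A point $z$ is *critical* if $\partial f_1(z)\cap\partial f_2(z)\ne\emptyset$. Adding the subgradient inequality for $f_2$ and using the convexity of $f_1$ shows that, if $F(z)$ is finite,

$$F(z')\ge F(z)+p^T(z'-z)-o(\|z'-z\|)\quad\Longrightarrow\quad p+\partial f_2(z)\subseteq\partial f_1(z).\tag{4}$$

If $f_1$ is finite and $f_2$ is smooth, then $\partial F=\partial f_1-\nabla f_2$. In this case criticality, Clarke stationarity and inf-stationarity of $F$ coincide.

**Definition 1** A DC function $F=f_1-f_2$ on $\mathbb R^n\times\mathbb R^k$ with finite components is a *lifting* of $f$ if $f(x)=\min_yF(x,y)$ for all $x$, the minimum being attained. The lifting is *faithful* if $f_2$ is $C^\infty$, the minimizer $e(x)$ is unique and continuous in $x$, and (3) holds for all $x,y,\xi$.

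We use the following three theorems.

**Theorem 1** [8, Theorem 2.3.7] *If $f$ is locally Lipschitz, then $f(u+z)-f(u)=\xi^Tz$ for some $\xi\in\partial f(w)$ with $w$ on the segment $[u,u+z]$.*

**Theorem 2** [17, Theorem 10.31] *Let $I$ be compact, let $U$ be open, and let $g_i(z)$ and $\nabla g_i(z)$ be jointly continuous on $I\times U$. Then $g=\max_i g_i$ is locally Lipschitz and $\partial g(z)=\operatorname{conv}\{\nabla g_i(z):g_i(z)=g(z)\}$.*

An *isotopy* is a smooth family of embeddings indexed by $[0,1]$.

**Theorem 3** [11, Chapter 8, Theorem 1.3] *Let $V$ be a compact submanifold, possibly with boundary, of a manifold $M$ without boundary. Every isotopy of $V$ in $M$ starting at the inclusion extends to a smooth family of diffeomorphisms of $M$ that starts at the identity and is the identity outside a compact set.*

## 3 Construction of a faithful lifting

In Sects. 3.1–3.3 we assume that $f$ is globally Lipschitz with constant 1, and we set $k=2n+1$.

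The construction starts from a convex model of $f$ with base point $u$. This model depends on $u$ only in a Lipschitz way. We therefore express $u$ through a new variable $y$, by a map so flat that the dependence on $y$ has bounded curvature. A flat map alone would create spurious critical points. To avoid them we use a family of diffeomorphisms that degenerates only as $y$ approaches $e(x)$.

### 3.1 Augmented subgradients

Put $q(z)=\sqrt{1+\|z\|^2}-1$ and $m(r)=\min\{r^2/2,r\}$. The function $q$ increases with $\|z\|$, and direct calculation gives

$$\|\nabla q\|\le1,\qquad\|D^2q\|\le1,\qquad\tfrac12\|\nabla q(z)\|^2\le q(z)\le m(\|z\|).\tag{5}$$

By analogy with [5], we call $(q(u-w),\xi)$, where $\xi\in\partial f(w)$, an augmented subgradient of $f$ at $u$. These pairs define the model

$$\varphi(u,z)=\max\big\{\xi^Tz-q(u-w):\ w\in\mathbb R^n,\ \xi\in\partial f(w)\big\}.$$

The maximum is attained because $q$ is coercive and $\partial f$ is bounded with a closed graph. Fix a smooth probability density $\varrho$ supported in the unit ball, and for $s\ge0$ let

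$$H(u,s)=\int f(u+sw)\varrho(w)\,dw+s.$$

**Proposition 1** *The following statements hold.*

*(i) The function $\varphi$ is 1-Lipschitz in each argument and $\varphi(u,0)=0$. Every maximizing $w$ satisfies $\|u-w\|^2\le4\|z\|(1+\|z\|)$.*

*(ii) For all $u,z$ we have $f(u+z)\le f(u)+\varphi(u,z)+q(z)$.*

*(iii) The function $H$ is continuous and $H(u,0)=f(u)$. For $s>0$ it is smooth, and*

$$\|\nabla_uH\|\le1,\qquad0\le\partial_sH\le2,\qquad\|D^2H\|\le C/s,\qquad\nabla_uH(u,s)^Tz\le\varphi(u,z)+m(s).$$

*Proof* The first two claims in (i) follow from the definition. Comparing a maximizer with $w=u$ gives $q(u-w)\le2\|z\|$. Since $\|u-w\|^2=q(u-w)(q(u-w)+2)$, the third claim follows.

For (ii), take $w$ and $\xi$ from Theorem 1 and note that $q(u-w)\le q(z)$.

In (iii), the first derivatives of $H-s$ are the averages of $\nabla f(u+sw)$ and $\nabla f(u+sw)^Tw$ against $\varrho$. This gives the first two bounds. These averages are convolutions of bounded functions with smooth kernels of width $s$, so differentiating the kernels gives the third bound. Finally, $\nabla f(u+sw)^Tz\le\varphi(u,z)+q(sw)$ for almost every $w$. Averaging and using (5) gives the last bound. □

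### 3.2 The change of variables

Write points of $\mathbb R^k$ as $(u,v)$ with $u\in\mathbb R^n$ and $v\in\mathbb R^{n+1}$, and let $T(r)=\{(u,v):\|v\|\le r\}$. The next proposition is the only place where $k>2n$ is needed.

**Proposition 2** *There exist $\mu\in(0,1)$, $\Lambda\in[1,1/\mu)$ and a smooth family $\Theta^\theta$, $\theta\in[0,1]$, of diffeomorphisms of $\mathbb R^k$ with the following properties. The map $\Theta^0$ is the identity. Each $\Theta^\theta$ commutes with integer translations of $u$ and is the identity outside $T(1)$. Whenever $\Theta^1(y)\in T(\mu)$, the singular values of $D\Theta^1(y)$ lie in $[1/\Lambda,\sqrt\mu]$.*

*Proof* We first fold a long planar strip into a shorter and wider one. For an integer $K\ge1$ take the segments $\{i/2\}\times[-K/2,K/2]$, $i\in\mathbb Z$. Join consecutive segments, alternately at the top and at the bottom, by copies of one fixed cap of height $1/4$. Choose the cap so that the resulting curve is smooth and embedded and its first coordinate is nondecreasing.

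Parametrize this curve by $c(r)$ with constant speed and $c(r+K)=c(r)+(1,0)$. Its length per period is $2K+O(1)$, so the speed lies between two positive absolute constants. Let $\nu$ be the positively oriented unit normal. For a sufficiently small absolute constant $r_0\le1/4$, the map

$$S_K(r,v)=c(r)+r_0v\,\nu(r)$$

embeds $\mathbb R\times[-1,1]$ into $\mathbb R\times[-K,K]$. The singular values of $DS_K$ lie in $[1/c_0,c_0]$ for an absolute constant $c_0\ge1$. These constants do not depend on $K$, because changing $K$ only lengthens the straight segments.

The map $S_K$ is isotopic to $(r,v)\mapsto(r/K,v)$ through embeddings with the same periodicity and the same target. Indeed, for $\theta>0$ the first coordinate of $(1-\theta)c(r)+\theta(r/K,0)$ has positive derivative. Hence these curves form an isotopy for $\theta\in[0,1]$. By compactness and periodicity they have embedded normal strips of a common positive width. We shrink the strip to this width, move it with the curves, and then widen it.

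Suppose that $\alpha$ and $1/\beta$ are positive integers. The map $\beta S_K(\cdot/\beta)$ then induces an embedding

$$(\mathbb R/K\alpha\mathbb Z)\times[-\beta,\beta]\longrightarrow(\mathbb R/\alpha\mathbb Z)\times[-K\beta,K\beta],$$

which we call a fold with factor $K$.

Set $b=1/(2n+2)$ and $N=K^n$. For each $i=1,\dots,n$ apply a fold with factor $N$ in the coordinates $(u_i,v_i)$ and a fold with factor $K$ in the coordinates $(u_i,v_{n+1})$. The composition of these $2n$ folds is an embedding

$$(\mathbb R/NK\mathbb Z)^n\times[-b/N,b/N]^{n+1}\longrightarrow(\mathbb R/\mathbb Z)^n\times[-b,b]^{n+1}.$$

Precede it by the dilation with ratio $NK$, and put $\mu=b/(N^2K)$. We obtain an embedding $\Xi$ of $V=(\mathbb R/\mathbb Z)^n\times\{\|v\|\le\mu\}$ into $M=(\mathbb R/\mathbb Z)^n\times\{\|v\|<1\}$. The singular values of $D\Xi$ lie between $c_0^{-2n}NK$ and $\Lambda:=c_0^{2n}NK$. Fix $K\ge c_0^{4n}/b$. Then

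$$c_0^{-2n}NK\ge N\sqrt{K/b}=\mu^{-1/2},\qquad\Lambda\mu=c_0^{2n}b/N<1.$$

The isotopies of the folds connect $\Xi$ to $(u,v)\mapsto(u,NKv)$, and hence to the inclusion. Apply Theorem 3, extend the resulting diffeomorphisms by the identity, and lift the family to $\mathbb R^k$. Their inverses are the required maps $\Theta^\theta$. □

We now repeat this map on smaller and smaller scales. Let $\Theta_j^\theta(y)=\mu^j\Theta^\theta(y/\mu^j)$. For $t=\mu^{j+\theta}$, where $j\ge0$ is an integer and $\theta\in[0,1)$, define

$$\Psi_t=(u_t,v_t)=\Theta_j^\theta\circ\Theta^1_{j-1}\circ\dots\circ\Theta^1_0.$$

These are smooth diffeomorphisms, and $\Psi_1$ is the identity. Both $\Psi_t(y)$ and $D\Psi_t(y)$ are jointly continuous for $t\in(0,1]$.

**Proposition 3** *As $t\to0$, the maps $\Psi_t$ converge uniformly to a homeomorphism $\Psi_0=(u_0,v_0)$ of $\mathbb R^k$. At every point $y$ and for all $t,t'\in(0,1]$,*

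$$\|\Psi_t-\Psi_0\|\le Ct,\tag{6}$$

$$\|D\Psi_t\|^2\le C\min\{1,\|v_t\|+t\},\qquad\|D^2\Psi_t\|\le C,\qquad\|(D\Psi_t)^{-1}\|\le C/t,\tag{7}$$

$$\|D\Psi_{t'}(D\Psi_t)^{-1}-I\|\le C|\ln(t'/t)|\quad\text{if }|\ln(t'/t)|\le1.\tag{8}$$

*Proof* Let $X_\theta$ be the vector field generating $\Theta^\theta$. By periodicity it is bounded together with its derivatives. In the time variable $j+\theta=\ln t/\ln\mu$, the family $\Psi_t$ is the flow of $\mu^jX_\theta(\cdot/\mu^j)$. This field has norm at most $C\mu^j$, which gives uniform convergence and (6). Its derivative has norm at most $C$, so Gronwall's inequality gives (8).

To prove (7), fix $t=\mu^{j+\theta}$ and set $y_0=y$ and $y_{i+1}=\Theta_i^1(y_i)$ for $i<j$. If $y_i\notin T(\mu^i)$, then the factor with index $i$ and all later factors are the identity near $y_i$. In particular, (7) is clear when $y\notin T(1)$.

Otherwise, let $l\le j$ be the largest index with $y_l\in T(\mu^l)$. Then $y_i\in T(\mu^i)$ for every $i\le l$. By Proposition 2, the factors with indices $i<l$ have singular values in $[1/\Lambda,\sqrt\mu]$ at $y_i$. The derivative of the factor with index $l$ and its inverse are bounded by $C$. Later factors are locally the identity. Therefore

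$$\|D\Psi_t(y)\|^2\le C\mu^l,\qquad\|D\Psi_t(y)^{-1}\|\le C\Lambda^j\le C/t.\tag{9}$$

If $l<j$, then $\Psi_t(y)=y_{l+1}$ and $\mu^{l+1}<\|v_t(y)\|$. If $l=j$, then $\mu^{l+1}\le t$. This proves the first and third bounds in (7).

Let $d_i$ be the norm at $y$ of the second derivative of the composition of the first $i$ factors. Since $\|D^2\Theta_i^\theta\|\le C\mu^{-i}$, the chain rule gives

$$d_{i+1}\le\sqrt\mu\,d_i+C\mu^{-i}\mu^i\quad(i<l),\qquad d_{l+1}\le Cd_l+C.$$

As $d_0=0$, the second bound follows.

Finally, by (9) the map $\Psi_{\mu^j}^{-1}$ is $C\Lambda^j$-Lipschitz, and $(\Theta_j^1)^{-1}$ moves points by at most $C\mu^j$. Hence

$$\|\Psi_{\mu^{j+1}}^{-1}-\Psi_{\mu^j}^{-1}\|\le C(\Lambda\mu)^j.$$

The inverses thus converge uniformly to a continuous map, which is the inverse of $\Psi_0$. □

### 3.3 The lifted function

Let $\gamma\in(0,1)$ be a small number depending only on $n$. We impose finitely many upper bounds on it below. The constants $C$ in this subsection do not depend on $\gamma$.

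Consider indices $i=(\kappa,w,\xi,\omega)$, where $\kappa\in[0,1]$, $w\in\mathbb R^n$, $\xi\in\partial f(w)$, and $\omega\in\mathbb R^k$ has norm at most 1. To each index associate $t=\gamma\kappa^4$ and the function

$$G_i(x,u,v)=H\big(u,\sqrt{\|v\|^2+t^2}\big)+\xi^T(x-u)-q(u-w)+20\kappa\,\omega^T(x-u,-v)-10\kappa^2.$$

Define

$$F(x,y)=\max_iG_i(x,\Psi_t(y)),\qquad e(x)=\Psi_0^{-1}(x,0).\tag{10}$$

The expression under the maximum is continuous in the index. By Proposition 1(i), the variable $w$ can be confined to a compact set when $(x,y)$ ranges over a bounded set. Thus the maximum is attained, and we call the maximizing indices *active*. We also write

$$\ell=\ell(x,y)=\|(x,0)-\Psi_0(y)\|,\qquad a=\min\{\ell,1\}.$$

Note that $\ell=0$ if and only if $y=e(x)$.

**Proposition 4** *There is $\lambda>0$, depending only on $n$, such that $F(x,y)+\lambda\|y\|^2$ is convex.*

*Proof* Each $G_i(x,\Psi_t(y))$ is the sum of a linear function of $x$ and a function of $y$. Let $\kappa>0$ and $s=\sqrt{\|v\|^2+t^2}$. By (5) and Proposition 1(iii), the gradient of $G_i$ in $(u,v)$ is bounded by $C$, and its Hessian by $C(1+1/s)$. It follows from (7) that the Hessian in $y$ has norm at most

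$$C(1+1/s)\|D\Psi_t\|^2+C\|D^2\Psi_t\|\le C.$$

Hence a single $\lambda$ makes all functions $G_i(x,\Psi_t(y))+\lambda\|y\|^2$ with $\kappa>0$ convex. The case $\kappa=0$ follows by passing to the limit. A maximum of convex functions is convex. □

**Proposition 5** *Every active index at $(x,y)$ satisfies*

$$a/2\le\kappa\le2a,\qquad|\kappa-a|\le C\sqrt\gamma\,a^2.\tag{11}$$

*Moreover, $F(x,e(x))=f(x)$ and*

$$F(x,y)\ge f(x)+a\ell\ge f(x)+\|y-(x,0)\|-C.\tag{12}$$

*Proof* Maximizing in (10) over $w,\xi,\omega$ with $\kappa$ fixed gives

$$F_\kappa=H\big(u_t,\sqrt{\|v_t\|^2+t^2}\big)+\varphi(u_t,x-u_t)+20\kappa\|(x,0)-\Psi_t(y)\|-10\kappa^2.$$

Put $Q(\kappa)=20\kappa\ell-10\kappa^2$. By (6) and Proposition 1,

$$|F_\kappa-F_0-Q(\kappa)|\le C\gamma\kappa^4.\tag{13}$$

The function $Q$ attains its maximum on $[0,1]$ at $a$, and $Q(a)-Q(\kappa)\ge10(\kappa-a)^2$. For an active index we have $F_\kappa\ge F_a$, so (13) yields

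$$|\kappa-a|\le C\sqrt\gamma\,(\kappa^2+a^2).$$

For small $\gamma$ the right-hand side is at most $(\kappa+a)/3$. This gives the first part of (11), and then the second.

If $y=e(x)$, then (11) forces $\kappa=0$, and $F(x,y)=F_0=f(x)$. For arbitrary $y$, Proposition 1 gives

$$F_0\ge f(u_0)+\varphi(u_0,x-u_0)\ge f(x)-m(\ell)\ge f(x)-a\ell.$$

Since $Q(a)\ge10a\ell$ and $a^4\le a\ell$, it follows from (13) that $F\ge F_a\ge f(x)+(9-C\gamma)a\ell$. This proves the first inequality in (12). The second follows from $a\ell\ge\ell-1$ and from (6) with $t=1$. □

The next proposition excludes spurious critical points.

**Proposition 6** *Let $(\xi^*,\zeta)\in\partial F(x,y)$. Then*

*(i) $\gamma a^5\le C\|\zeta\|$;*

*(ii) if $\ell\le1$, then $\operatorname{dist}\big(\xi^*,\partial^G_{6\sqrt\ell}f(x)\big)\le40\ell$.*

*Conversely, $(\xi,0)\in\partial F(x,e(x))$ for every $\xi\in\partial f(x)$.*

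*Proof* Put $b=(x,0)-\Psi_0(y)$, so that $\|b\|=\ell$. For an active index write

$$(u,v)=\Psi_t(y),\qquad z=x-u,\qquad b_t=(z,-v),\qquad s=\sqrt{\|v\|^2+t^2}.$$

By (6) and (11) we have $\|b_t-b\|+t\le C\gamma a\ell$. Hence, for small $\gamma$,

$$\|b_t\|\ge\ell/2,\qquad\|z\|\le3\ell/2,\qquad s\le3\ell/2.\tag{14}$$

To prove (i) we may assume $a>0$. We first show that $G_i(x,\cdot)$ decreases in the direction $b_t$. Since the index is active and $\kappa>0$, we have $\xi^Tz=\varphi(u,z)+q(u-w)$ and $\omega^Tb_t=\|b_t\|$. Proposition 1(iii) therefore gives

$$\begin{aligned}\nabla_{(u,v)}G_i^{\,T}b_t&=\nabla_uH^Tz-\partial_sH\,\frac{\|v\|^2}{s}-\xi^Tz-\nabla q(u-w)^Tz-20\kappa\|b_t\|\\&\le m(s)+\big(\|\nabla q(u-w)\|\,\|z\|-q(u-w)\big)-20\kappa\|b_t\|.\end{aligned}$$

By (5), the expression in parentheses is at most $\max_{0\le p\le1}(p\|z\|-p^2/2)\le m(\|z\|)$. Also $m(3\ell/2)\le3a\ell/2$. Using (11) and (14) we obtain

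$$\nabla_{(u,v)}G_i^{\,T}b_t\le3a\ell-5a\ell=-2a\ell.\tag{15}$$

Next we find one direction in the variable $y$ that serves all active indices. Set

$$t_*=\gamma a^4,\qquad h=D\Psi_{t_*}(y)^{-1}b.$$

By (7), $\|h\|\le C\ell/(\gamma a^4)$. For an active index, (11) gives $|\ln(t/t_*)|\le C\sqrt\gamma\,a\le1$. Hence (8) and the bound on $\|b_t-b\|$ imply

$$\|D\Psi_t(y)h-b_t\|\le C\sqrt\gamma\,a\ell.$$

The gradient of $G_i$ is bounded by $C$. Together with (15), this shows that for small $\gamma$

$$\nabla_y\big[G_i(x,\Psi_t(y))\big]^Th\le-2a\ell+C\sqrt\gamma\,a\ell\le-a\ell.$$

Near $(x,y)$, the maximum in (10) may be restricted to a compact set of indices with $\kappa\ge a/4$. Theorem 2 then yields $\zeta^Th\le-a\ell$. Thus $\|\zeta\|\ge a\ell/\|h\|$, which proves (i).

For (ii), Proposition 4 shows that $\xi^*$ is a subgradient of the convex function $F(\cdot,y)$ at $x$. This function is a maximum of affine functions. By Theorem 2, $\xi^*$ is a convex combination of active slopes, each within $20\kappa\le40\ell$ of the corresponding $\xi\in\partial f(w)$. If $\ell\le1$, then Proposition 1(i) and (14) give

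$$\|w-x\|\le\sqrt{15\ell}+3\ell/2\le6\sqrt\ell.$$

This proves (ii), including the case $\ell=0$.

For the converse let $y=e(x)$. By (6) and (7), $\|D\Psi_t(y)\|^2\le Ct$. Applying Taylor's formula to $\Psi_t$ and letting $t\to0$, we see that $u'=u_0(y')$ satisfies $\|u'-x\|\le C\|y'-y\|^2$ for all $y'$. The index $(0,x,\xi,0)$ now gives

$$\begin{aligned}F(x',y')&\ge f(u')+\xi^T(x'-u')-q(u'-x)\\&\ge F(x,y)+\xi^T(x'-x)-C\|y'-y\|^2.\end{aligned}$$

By (4), $(\xi,0)\in\partial F(x,y)$. □

### 3.4 Equivalence of the problems

From now on $\gamma$ is fixed, so it may be absorbed into $C$.

**Theorem 4** *Every locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ has a faithful lifting $F=f_1-f_2$ with $2n+1$ additional variables. It can be chosen so that $\{F\le c\}$ is bounded whenever $\{f\le c\}$ is bounded. If $f$ is globally Lipschitz with constant $L>0$, one can take $f_2(x,y)=\lambda L\|y\|^2$, with $\lambda$ and the map $e$ depending only on $n$.*

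*Proof* Let $f$ be 1-Lipschitz, and take $F$ and $e$ from (10). Proposition 4 gives the decomposition. By Proposition 5, identity (2) holds and $e(x)$ is the only minimizer. The map $e$ is continuous by Proposition 3.

If $(\xi,0)\in\partial F(x,y)$, then Proposition 6(i) gives $\ell=0$, that is, $y=e(x)$. Proposition 6(ii) then gives $\xi\in\partial f(x)$. The reverse implication in (3) is the last statement of that proposition. The claim on level sets follows from (12). For an $L$-Lipschitz function, apply this to $f/L$ and multiply by $L$.

Now let $f$ be locally Lipschitz. Choose a smooth nondecreasing function $\beta\ge1$ such that $\beta(R^2)$ is a Lipschitz constant of $f$ on the ball of radius $R+1$ about the origin, for every $R\ge0$. The map $P(x)=\beta(\|x\|^2)x$ is a diffeomorphism of $\mathbb R^n$ with $DP(x)\succeq\beta(\|x\|^2)I$. Hence $f\circ P^{-1}$ is 1-Lipschitz.

Let $\tilde F$ be the lifting (10) of $f\circ P^{-1}$, and put $F(x,y)=\tilde F(P(x),y)$. Then $F+\lambda\|y\|^2$ is a maximum of functions $p^TP(x)+\psi(y)$ with $\|p\|\le21$ and $\psi$ convex. Choose a smooth convex increasing function $\chi$ with $2\chi'(\|x\|^2)\ge21\|D^2P(x)\|$ for all $x$. Both

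$$f_2(x,y)=\chi(\|x\|^2)+\lambda\|y\|^2\qquad\text{and}\qquad f_1=F+f_2$$

are then convex. Property (3) follows from the chain rule for Clarke subdifferentials, which is exact for diffeomorphisms [8, Theorem 2.3.10]. The remaining properties are unaffected by the substitution. □

**Remark 1** The class of functions in Theorem 4 cannot be enlarged. If $f$ has a faithful lifting, then $f(x')-f(x)\le F(x',e(x))-F(x,e(x))$. Since $F$ is locally Lipschitz and $e$ is locally bounded, $f$ is locally Lipschitz.

The same lifting remains valid after adding convex constraints or convex regularization.

**Corollary 1** *Let $F$ be a faithful lifting of $f$, and let $g$ be a proper lower semicontinuous convex function of $x$. The map $x\mapsto(x,e(x))$ is a bijection from the solutions of $0\in\partial f(x)+\partial g(x)$ onto the critical points of $(f_1+g)-f_2$. It is also a value-preserving bijection between the local minimizers, and between the global minimizers, of $f+g$ and $F+g$ on their domains.*

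*Proof* Since $f_1$ is finite, $\partial(f_1+g)=\partial f_1+(\partial g\times\{0\})$. The first claim therefore follows from (3). A local minimizer of $F+g$ is critical, so it has the form $(x,e(x))$. By (2) and the continuity of $e$, the point $x$ is then a local minimizer of $f+g$. The converse and the claim on global minimizers follow from (2). □

Suppose, for example, that $f$ has bounded level sets and the augmented subgradient method is applied to $F$ with zero stopping tolerance. By [5, Theorem 3], the approximate critical points it generates accumulate only at critical points of $F$. By Corollary 1, their $x$-components accumulate only at Clarke stationary points of $f$, without any escape procedure.

Approximate solutions also transfer. The hypothesis of the next corollary is the one that [5, Proposition 8] derives for $(\tau,\delta)$-critical points.

**Corollary 2** *Let $f$ be 1-Lipschitz, and let $F=f_1-f_2$ be given by (10) with $f_2=\lambda\|y\|^2$. If $\operatorname{dist}(\nabla f_2(x,y),\partial_\varepsilon f_1(x,y))\le\delta$, then*

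$$\operatorname{dist}\big(0,\partial_\eta^Gf(x)\big)\le\eta,\qquad\eta=C(\delta+\sqrt\varepsilon)^{1/10}.$$

*Proof* Put $\sigma=\delta+\sqrt\varepsilon$. The claim is trivial when $\eta\ge1$, so we may assume that $\sigma$ is smaller than a constant depending only on $n$.

By the Brøndsted–Rockafellar theorem [7], every $\varepsilon$-subgradient of $f_1$ at $(x,y)$ is within $\sqrt\varepsilon$ of a subgradient at some point $(x',y')$ within $\sqrt\varepsilon$ of $(x,y)$. Thus $\partial F(x',y')$ contains a vector of norm at most $C\sigma$. Proposition 6(i) gives $\ell'=\ell(x',y')\le C\sigma^{1/5}<1$. By Proposition 6(ii), the Goldstein subdifferential at $x$ with radius $6\sqrt{\ell'}+\sqrt\varepsilon$ contains a vector of norm at most $C\sigma+40\ell'$. □

## 4 The number of additional variables

We now show that $2n+1$ cannot be reduced. We need a Lipschitz function with a dense set of convex kinks of fixed size, and a measure estimate of Sard type (compare [6]).

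**Proposition 7** *There is a Lipschitz function $f_*$ on $\mathbb R^n$ such that, at every $x\in\mathbb Q^n$,*

$$f_*(x')=f_*(x)+\|x'-x\|_1+o(\|x'-x\|).\tag{16}$$

*Proof* Enumerate the rational numbers as $t_1,t_2,\dots$. Choose $r_j>0$ with $r_j\le2^{-j}$ and $r_j\le2^{-j}|t_j-t_i|^2$ for all $i<j$. Then also $r_j\le|t_j-t_i|/2$ for $i<j$.

Almost every $t$ belongs to only finitely many intervals $I_j=(t_j-r_j,t_j+r_j)$. Put $\sigma(t)=\operatorname{sign}(t-t_j)$ for the largest such $j$, and $\sigma(t)=0$ if there is none.

Fix $i$ and $0<h<r_i$. If $j>i$ and $I_j$ meets $[t_i-h,t_i+h]$, then $|t_j-t_i|\le2h$. The total length of these intervals is at most $8h^2$. Thus $\sigma(t)=\operatorname{sign}(t-t_i)$ on $[t_i-h,t_i+h]$ outside a set of measure at most $8h^2$. Consequently $f_*(x)=\sum_{i=1}^n\int_0^{x_i}\sigma(t)\,dt$ satisfies (16). □

**Proposition 8** *Let $k\le2n$ and $S\subseteq\mathbb R^k$. If $\pi:S\to\mathbb R^n$ satisfies $\|\pi(p)-\pi(p')\|\le\|p-p'\|^2$ for all $p,p'\in S$, then $\pi(S)$ has Lebesgue measure zero.*

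*Proof* We may assume that $k=2n$ and that $S$ is bounded. Extending $\pi$ by continuity, we may also assume that $S$ is compact.

Fix an integer $N\ge1$ and consider the closed cubes of a grid of side $h$ that meet $S$. The part of $S$ in one cube has an image of diameter at most $Ch^2$. The measure of this image is at most $Ch^{2n}$, that is, $C$ times the volume of the cube.

Call a cube full if all its $N^k$ equal subcubes meet $S$. Two points of $S$ in a full cube are joined by a chain in $S$ with at most $CN$ steps, each of length at most $Ch/N$. The image of this part of $S$ therefore has diameter at most $Ch^2/N$ and measure at most $CN^{-n}h^{2n}$.

Every other cube contains a subcube of the set $\{p:0<\operatorname{dist}(p,S)\le\sqrt k\,h\}$. Since $S$ is compact, the measure of this set tends to zero with $h$. Hence so does the total volume of the cubes that are not full. The total volume of all the cubes stays bounded as $h\to0$. Letting $h\to0$ and then $N\to\infty$ proves the claim. □

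In the next theorem the first component may take the value $+\infty$, so convex constraints are allowed.

**Theorem 5** *Let $k\le2n$. There are no proper lower semicontinuous convex function $f_1$ and finite convex function $f_2$ on $\mathbb R^n\times\mathbb R^k$ such that*

$$f_*(x)=\min_y\big(f_1(x,y)-f_2(x,y)\big)$$

*with the minimum attained for every $x$. In particular, $f_*$ has no lifting with fewer than $2n+1$ additional variables.*

*Proof* Assume that such functions exist, and put $F=f_1-f_2$ and $W=[-1,1]^n\times\{0\}$. Let $x\in\mathbb Q^n$ and $F(x,y)=f_*(x)$. Since $F(x',y')\ge f_*(x')$, relations (16) and (4) give

$$g+W\subseteq\partial f_1(x,y)\qquad\text{for every }g\in\partial f_2(x,y).\tag{17}$$

For $R=1,2,\dots$ let $X_R$ be the set of points $x$ for which some minimizer satisfies $\|y\|\le R$. These sets are closed and cover $\mathbb R^n$. By the Baire category theorem, one of them contains an open ball $U$.

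Approximate $x\in U$ by rational points of $U$ and pass to a subsequential limit in (17). This is possible because $\partial f_2$ is locally bounded and $\partial f_1$ has a closed graph. For each $x\in U$ we obtain $y(x)\in\mathbb R^k$, $\alpha(x)\in\mathbb R^n$ and $\beta(x)\in\mathbb R^k$ with

$$(\alpha(x),\beta(x))+W\subseteq\partial f_1(x,y(x)).$$

Take $x,x'\in U$ and mark the values at $x'$ by primes. Use the elements $(-\operatorname{sign}(x-x'),0)$ and $(\operatorname{sign}(x-x'),0)$ of $W$ at $x$ and $x'$, respectively. The monotonicity of $\partial f_1$ gives

$$(\alpha-\alpha')^T(x-x')+(\beta-\beta')^T(y-y')\ge2\|x-x'\|_1.$$

Divide $U$ into countably many sets, on each of which $\|\alpha-\alpha'\|_\infty\le1$, and put $p(x)=y(x)+\beta(x)$. For $x,x'$ in the same set,

$$\|x-x'\|\le\|x-x'\|_1\le(\beta-\beta')^T(y-y')\le\|p(x)-p(x')\|^2.$$

Thus $p$ is injective on each set, and its inverse satisfies the hypothesis of Proposition 8. Each set therefore has measure zero. This is impossible, since their union is $U$. □

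**Remark 2** The argument for (17) also applies to $f(x)=\|x\|_1$ at the origin. It shows that the first component of a lifting cannot be smooth in general, however many variables are added.

## 5 Conclusions

Every unconstrained locally Lipschitz problem in $n$ variables is equivalent to an unconstrained DC problem in $3n+1$ variables with a smooth second component. The objective is recovered by partial minimization. Local and global minimizers are preserved, and the critical points of the DC problem correspond exactly to the Clarke stationary points of the original problem. The locally Lipschitz functions are precisely those with a faithful lifting, and $2n+1$ is the least number of additional variables that works for all of them.

The equivalence does not by itself give an implementable method, because the lifted function may be expensive to evaluate. We have not optimized the exponent in Corollary 2. It remains to identify structured classes of Lipschitz functions whose faithful liftings can be evaluated efficiently.
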